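# QUANTILE-RADIUS: ROBUST PLANNING IN CONTINUOUS STOCHASTIC MDPS WITHOUT KNOWING THE AMBIGUITY RADIUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A robust planner must be told how far the execution environment can be from its simulator. We show that, for cumulative performance, this radius need not be supplied. We propose QUANTILE-RADIUS, which wraps a given robust planner and chooses $d$ ambiguity radii online. Suppose that the planner is exact and returns lie in $[0,1]$. Then, with high probability, the total return over $K$ episodes is at most $\widetilde O(\sqrt{JdK})$ below the total robust value at the best valid radii in hindsight. Here $J$ is a given bound on how often a radius is set or changed, so one fixed radius costs $\widetilde O(\sqrt K)$. The bound holds for total variation, $\chi^2$, Wasserstein and all other convex discrepancies, and against adaptive execution laws. It does not depend on the state and action spaces and is polylogarithmic in the horizon. We prove a lower bound that matches it up to logarithms for $J\le d$ and $K\ge J^3d$, and show that optimistic radius selection can lose $\Omega(K^{2/3})$. Finally, we give one learner that competes with all $f$-divergence balls at once. For bounded likelihood ratios and a fixed horizon, the minimax regret for this goal is $\Theta(K/\log^2K)$.

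## 1 INTRODUCTION

Robust planning protects a decision made in a simulator against a different execution environment. The planner surrounds each nominal transition law with a ball and optimizes against the worst law in it (Iyengar, 2005; Nilim & El Ghaoui, 2005). If the execution laws lie in these balls, the robust value is a guaranteed expected return. A ball that is too small voids this guarantee, and a ball that is too large weakens it.

Robust-Power-HOOT (Anonymous, 2027) brings this approach to tree search with continuous actions, and its experiments show how much rests on the ball. The best radius differs tenfold across its tasks, and changing the radius moves the return by 77% on one MuJoCo task. Its authors select radii by validation and note that the execution law need not lie in the resulting ball. This paper asks whether a planner can earn the robust value of the correct ball without being told which ball is correct.

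Three obstacles stand in the way. First, **the radius is not observed**. In a continuous MDP a state–action pair is typically visited once, and one draw does not bound a divergence. Second, **returns do not transfer between radii**. Nearby radii may select different actions, and treating $d$ radii as a bandit problem gives regret of order $K^{(d+1)/(d+2)}$. Third, **optimism is too slow**. Using the smallest radius that has not been refuted can cost order $K^{2/3}$, even for one radius.

**Our approach.** A robust plan makes a testable claim: if its radius is large enough, its Bellman residuals have nonnegative mean. Evidence against this claim also counts against every smaller radius. QUANTILE-RADIUS keeps weights on the radii and plans at one of their quantiles. It selects the quantile level $q$ by maximizing

$$\text{robust value at the } q\text{-quantile radii}\;-\;\beta/q ,$$

and then bets the weight below that quantile on the residuals. A low quantile promises more but tests less weight, and the penalty $\beta/q$ prices this trade-off.

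**Scope of the guarantee.** The benchmark is the robust value at radii that bound the mismatch on the transitions actually visited. These radii may be chosen after the run. The guarantee is cumulative, so a single episode may use a radius that is too small. We count execution episodes and treat planning in the simulator as a subroutine.

**Contributions.** Returns are normalized to $[0,1]$ throughout.

- **Algorithm.** We introduce QUANTILE-RADIUS. In each episode it calls a robust planner $O(\log(2dK))$ times at the start state and once at each later state. It accepts exact, approximate and conservative closed-form planners.
- **Unknown radii.** For convex discrepancies and an exact planner, we prove regret $\widetilde O(\sqrt{JdK})$ against valid radii that are set or changed at most $J$ times, with $K$ and $J$ given (Theorem 2). No smoothness, mixing or function-class assumption is used.
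- **Unknown divergence.** One learner competes with all $f$-divergence balls. For fixed horizon, its regret is sublinear whenever the likelihood ratios are uniformly integrable, and $O(K/\log^2K)$ when they are bounded (Theorem 3).
- **Lower bounds.** The first rate is optimal up to logarithms when $J\le d$ and $K\ge J^3d$ (Theorem 4). The rate $K/\log^2K$ is optimal up to constants (Theorem 5).

## 2 RELATED WORK

**Robust planning with a given radius.** Robust tree search (Dam et al., 2025; Massas & Indelman, 2026; Anonymous, 2027) and robust policy optimization on continuous states (Li et al., 2026) take the ambiguity set as input. In static distributionally robust optimization, the radius is calibrated to the sampling error of an i.i.d. data set (Mohajerin Esfahani & Kuhn, 2018; Gotoh et al., 2021). Here it measures simulator error, which does not shrink with more data.

**Learning against an unknown ambiguity set.** Lim et al. (2013) study finite MDPs in which an unknown subset of transitions is adversarial. Tian et al. (2021) obtain regret of order $K^{2/3}$ against the minimax value of an unknown tabular Markov game. The closest work is that of Kosoy (2024) and Appel & Kosoy (2025). Their hypotheses are sets of laws, and their regret is measured against the maximin value of the true hypothesis. We use this notion of regret. Appel and Kosoy give general bounds through a decision-estimation coefficient, and explicit rates for robust linear bandits and tabular MDPs. Our rates apply to arbitrary state and action spaces, and the algorithm of Theorem 2 needs only an ordinary robust planner.

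**Selecting among policies.** Policy portfolios prepare a few policies for a given uncertainty set and defer the choice among them (Engelen et al., 2026; Lutz et al., 2026). Generic bandit and model-selection methods have regret polynomial in the number of candidates (Auer et al., 2002; Pacchiano et al., 2020). Our bound is polylogarithmic in the number of candidate values of each radius.

**Tools from online learning.** Several ingredients are borrowed. Reweighting one side of a quantile is probabilistic bisection (Horstein, 1963). The tests are betting supermartingales (Ramdas et al., 2023), and changes of radius are handled by fixed share (Herbster & Warmuth, 1998). The boost for neglected hypotheses follows Exp3.P (Auer et al., 2002) and feel-good sampling (Zhang, 2022). Its cost is a harmonic sum of the kind that arises with feedback graphs (Alon et al., 2017), although here no other candidate's return is observed. Telescoping squared residuals is standard in horizon-free reinforcement learning (Zhang et al., 2021).

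## 3 PROBLEM AND ROBUST PLANNING TARGET

### 3.1 Planning and execution

The state and action spaces $S,A$ are Borel, and the horizon is $H$. An *edge* is a triple $x=(h,s,a)$ with $0\le h<H$. The simulator specifies a nominal law $P^o_x$ at each edge. The rewards $r_h(s,a)\ge0$ and the terminal payoff $r_H(s)\ge0$ are known. We set $\bar r_h:=\sum_{i\ge h}\sup r_i$ and normalize so that $\bar r_0\le1$. We write $PV$ for the expectation of $V$ under $P$.

**Definition 1 (Execution protocol).** *In episode $k=1,\dots,K$, the environment chooses a start state $s_{k,0}$. At step $h$ the learner chooses $a_{k,h}$, the environment chooses a law $P_{k,h}$, and $s_{k,h+1}\sim P_{k,h}$. The environment's choices may depend on the whole history. The learner observes only the states.*

Let $x_{k,h}$ be the visited edge and $R_k\in[0,1]$ the return of episode $k$. No resets are needed, since an episode may start where the previous one ended.

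We assume that functions defined by backward recursion are measurable and admit measurable near-maximizers. This is automatic for finite $S$ and $A$.

### 3.2 Robust values

Fix $d$ discrepancies $D_j(P;x)\in[0,\infty]$. Call $D_j$ *convex* if it is convex in $P$ and vanishes at $P^o_x$. All $f$-divergences and the Wasserstein distance $W_1$ are convex. For convex discrepancies and $\rho\in[0,\infty]^d$, define

$$\sigma_j(x,\rho_j;V):=\inf\{PV: D_j(P;x)\le\rho_j\},\tag{3.1}$$

$$V^\rho_H:=r_H,\qquad V_h^\rho(s):=\sup_{a\in A}\max_{j\le d}\big\{r_h(s,a)+\sigma_j((h,s,a),\rho_j;V^\rho_{h+1})\big\}.\tag{3.2}$$

This covers three cases of interest.

- **One radius.** For $d=1$, $V^\rho$ is the usual rectangular robust value.
- **Several divergences.** Take TV, $\chi^2$ and $W_1$ together. Each edge uses its best bound, so $V^\rho$ dominates all three robust values.
- **Local radii.** Partition the edges into $d$ cells, and let $D_j$ be a divergence on cell $j$ and zero elsewhere. Then $V^\rho$ is the rectangular robust value with one radius per cell.

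### 3.3 Hindsight radii

**Definition 2 (Valid schedule).** *A sequence $\rho_1,\dots,\rho_K\in[0,\infty]^d$ is valid if $D_j(P_{k,h};x_{k,h})\le\rho_{k,j}$ for all $k,h,j$. Its number of changes is the number of pairs $(k,j)$ with $\rho_{k,j}\ne\rho_{k-1,j}$, where $\rho_{0,j}:=\infty$. Its regret is*

$$\mathrm{Reg}(\rho_{1:K}):=\sum_{k=1}^K\big(V_0^{\rho_k}(s_{k,0})-R_k\big).$$

A constant schedule has one change for each finite coordinate. Thus one change suffices for the best single divergence, and $d$ changes suffice for any fixed vector of radii.

## 4 QUANTILE-RADIUS

### 4.1 Certified planners

The algorithm uses its planner through the following interface.

**Definition 3 (Certified planner).** *Given $\rho$, a certified planner with defect $\nu\ge0$ supplies a policy $\pi$ and values $v_h^\rho:S\to[0,\bar r_h]$ with $v^\rho_H=r_H$. At each edge $x=(h,s,\pi_h(s))$ it also splits the residual as*

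$$\xi(s'):=r_h(s,\pi_h(s))+v^\rho_{h+1}(s')-v^\rho_h(s)=\sum_{j=1}^d\xi_j(s').$$

*All these functions are measurable and satisfy:*

1. *$P\xi_j\ge0$ whenever $D_j(P;x)\le\rho_j$;*
2. *$|\xi_j|\le1$ and $\sum_j\xi_j^2\le\xi^2+\nu$.*

Usually the whole residual is assigned to the discrepancy used in the backup, and then $\nu=0$. This covers any recursion that replaces $\sigma_j$ by a nonnegative lower bound, including the unprojected closed-form recursion of Anonymous (2027).

Call a planner *$\varepsilon$-accurate* if, as measurable functions of $(\rho,h,s)$, it returns a number within $\varepsilon$ of $V_h^\rho(s)$ and a pair $(a,j)$ that attains (3.2) up to $\varepsilon$.

**Proposition 1 (Accurate planners are certified).** *An $\varepsilon$-accurate planner yields a certified planner with $\nu=0$ and $v_0^\rho\ge V_0^\rho-4H\varepsilon$.*

### 4.2 Weights and parameters

Let $G\subset[0,\infty]$ be a grid of $N$ radii that contains $\infty$. For each $j$ the algorithm keeps weights $w_j$ on $G$. The symbols

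$$Z_j:=\sum_{\rho\in G}w_j(\rho),\qquad F_j(\rho):=\frac1{Z_j}\sum_{\rho'\le\rho}w_j(\rho')$$

always refer to the current weights. Given $K$, $J\ge1$ and $\delta\in(0,1)$, set

$$L:=\log_2\frac{2dNK}{\delta},\qquad B:=1+\nu H,\qquad \mu:=\frac1{dNK},\qquad \eta:=\frac{\beta}{50BL},\tag{4.1}$$

where $\beta$ is the largest power of two not exceeding $\min\{1,\sqrt{JBL/(dK)}\}$.

### 4.3 Selection and update procedure

**Algorithm 1: QUANTILE-RADIUS**

Start with $w_j(\infty)=1$ and all other weights zero. In episode $k$:

1. **Share.** For each $j$, add $\mu Z_j$ to all weights $w_j(\rho)$ simultaneously.

2. **Select.** For $q\in\{1,\frac12,\frac14,\dots,\beta\}$, let $\rho(q)$ have coordinates $\min\{\rho\in G:F_j(\rho)\ge q\}$. Let $q_k$ attain
$$I_k:=\max_q\big\{v_0^{\rho(q)}(s_{k,0})-\beta/q\big\},$$
and set $\hat\rho:=\rho(q_k)$ and $\theta:=\beta/(Bq_k)$.

3. **Boost.** Using the $F_j$ of step 2, multiply each $w_j(\rho)$ by $\exp(\eta b_{k,j}(\rho))$, where
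$$b_{k,j}(\rho):=\frac{2\beta}{\max\{\beta,F_j(\rho)\}}.$$

4. **Execute and test.** Follow the plan for $\hat\rho$. Let $M_h$ be the reward collected before step $h$ plus $v_h^{\hat\rho}(s_{k,h})$. After step $h$, evaluate each $\xi_j$ at $s_{k,h+1}$. Multiply all weights $w_j(\rho)$ with $\rho\le\hat\rho_j$ by the *test factor*
$$1+\frac{\eta\,y_j}{F_j(\hat\rho_j)},\qquad y_j:=(1+2\theta M_h)\,\xi_j+\theta\,\xi_j^2.\tag{4.2}$$

5. **Reject.** If an update leaves $F_j(\hat\rho_j)<q_k/2$ for some $j$, then for each such $j$ set the weights of all $\rho\le\hat\rho_j$ to zero. Finish the episode without further updates.

The planner is evaluated only at visited states, so it may be an online search. The terms containing $\theta$ in (4.2) protect a valid radius against noise. They also telescope along the trajectory, which removes polynomial dependence on $H$ when $\nu=0$.

## 5 THEORETICAL ANALYSIS

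**Proof roadmap.** We track the potential $\Phi:=\sum_j\log Z_j$. It falls when the return is below the score $I_k$. It cannot fall far, because valid radii keep their weight. When the score is below the benchmark, the boost credits the difference to the valid radii. Appendices A–C give the proofs.

**Conventions.** The constants $c,C>0$ are absolute. The notation $\widetilde O$ hides a fixed power of $L$. A certified planner need not be monotone in the radii, so we define

$$\underline v^\rho(s):=\min\{v_0^{\rho'}(s):\rho'\in G^d,\ \rho'\le\rho\}.$$

### 5.1 Unknown radii

**Lemma 1 (Valid radii keep their weight).** *With probability at least $1-\delta$, the following holds for all $j$, all $\rho\in G$, and every interval of episodes throughout which $D_j(P_{k,h};x_{k,h})\le\rho$. During the interval, $w_j(\rho)$ is never set to zero, and the product of its test factors is at least $1/2$.*

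**Lemma 2 (Potential).** *On every sample path, episode $k$ increases $\Phi$ by at most*

$$\eta(R_k-I_k)+4\eta d\beta\log(e/\beta)+1/K.$$

**Lemma 3 (Selection).** *For every $k$ and $\rho\in G^d$, $\ \underline v^\rho(s_{k,0})\le I_k+\sum_j b_{k,j}(\rho_j)$.*

**Theorem 1 (Regret for a certified planner).** *Run Algorithm 1 with arbitrary discrepancies and a certified planner of defect $\nu$. With probability at least $1-\delta$, every valid schedule in $G^d$ with at most $J$ changes satisfies*

$$\sum_{k=1}^K\big(\underline v^{\rho_k}(s_{k,0})-R_k\big)\le C\sqrt{(1+\nu H)\,JdKL^3}.$$

The grid enters only through $\log N$, so it can be made very fine. This gives the main result.

**Theorem 2 (Robust value at unknown radii).** *Let the discrepancies be convex, let the planner be $\varepsilon$-accurate, and fix $\Gamma\ge3$. There is a grid with $N=O(HK\log\Gamma)$ for which Algorithm 1 has the following guarantee. With probability at least $1-\delta$, every valid schedule with entries in $\{0,\infty\}\cup[1/\Gamma,\Gamma]$ and at most $J$ changes satisfies*

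$$\mathrm{Reg}(\rho_{1:K})\le C\sqrt{JdK\,\log^3\frac{2dHK\log\Gamma}{\delta}}+4HK\varepsilon.\tag{5.1}$$

The range of the radii enters only through $\log\log\Gamma$. For an exact planner, the theorem gives these rates.

| Benchmark | Regret |
|---|---|
| One unknown radius | $\widetilde O(\sqrt K)$ |
| Best of $d$ divergences, each with an unknown radius | $\widetilde O(\sqrt{dK})$ |
| One unknown radius in each of $d$ cells | $\widetilde O(d\sqrt K)$ |
| One radius that rises or falls at most $J$ times | $\widetilde O(\sqrt{JK})$ |

**Remark 1 (Intervals).** If $J\ge d$, both theorems also hold for the sum over every interval of episodes; see Appendix B.4. An early surplus therefore cannot conceal a long later shortfall.

### 5.2 Unknown divergence

Assume now that $P_{k,h}\ll P^o_{x_{k,h}}$ at every step. For a convex $f$ with $f(1)=0$, let

$$\rho_f:=\max_{k,h}D_f(P_{k,h}\|P^o_{x_{k,h}}),$$

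and let $V^f$ be the robust value for $D_f$-balls of radius $\rho_f$. Define

$$\mathrm{Reg}_{\rm all}:=\sup_f\sum_{k=1}^K\big(V_0^f(s_{k,0})-R_k\big).$$

Let $\ell_{k,h}$ be the nonincreasing rearrangement on $(0,1)$ of the likelihood ratio at step $(k,h)$, and set

$$\omega(u):=\max_{k,h}\int_0^{u\wedge1}\ell_{k,h}.$$

An event of nominal probability $u$ has execution probability at most $\omega(u)$. The learner does not know $\omega$.

**Theorem 3 (All $f$-divergences at once).** *Let $K\ge3$. The following learners run Algorithm 1 with planners defined by exact backward recursions.*

*(a) There is a learner, given only the nominal MDP, $K$ and $\delta$, such that with probability at least $1-\delta$,*

$$\mathrm{Reg}_{\rm all}\le HK\,\omega\!\left(C/\log^2K\right)+\widetilde O(K^{3/4}).$$

*(b) Suppose that all the $\ell_{k,h}$ are equal. For each $u_0\in(0,\frac12]$ there is a learner such that, with probability at least $1-\delta$,*

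$$\mathrm{Reg}_{\rm all}\le HK\,\omega(u_0)+\widetilde O\big((HK)^{3/4}\log(1/u_0)\big).$$

Fix $H$. The bound in (a) is $o(K)$ whenever the likelihood ratios are uniformly integrable. This holds, for example, if the execution laws lie in a KL or $\chi^2$ ball of some fixed, unknown radius. If the ratios are at most $\Lambda$, then $\omega(u)\le\Lambda u$ and the bound is $O(\Lambda K/\log^2K)$.

Part (b) covers additive dynamics noise with a fixed but misspecified law. For two fixed nondegenerate Gaussian laws, $\omega(u)$ decays polynomially. Taking $u_0=e^{-\log^2(HK)}$ then gives regret $(HK)^{3/4}$, up to logarithms and constants that depend on the two laws.

## 6 LOWER BOUNDS

All constructions have $H=1$, a time-invariant execution kernel, and start states fixed in advance. Appendix D gives the proofs.

**Theorem 4 (Unknown radii).** *Let $1\le J\le d$ and $K\ge J^3d$. Let the divergence be TV, $\chi^2$, or $W_1$ for the discrete metric. There is a finite MDP with $d$ cells such that every learner has expected regret at least $c\sqrt{JdK}$ in some environment, against a constant valid schedule with at most $J$ finite radii.*

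**Theorem 5 (Unknown divergence).** *For every $K\ge3$ there is a finite MDP with one start state such that every learner has $\mathbb E[\mathrm{Reg}_{\rm all}]\ge cK/\log^2K$ in some environment whose likelihood ratios lie in $[\frac12,\frac32]$.*

Thus an unknown radius costs order $\sqrt K$ up to logarithms, whereas an unknown divergence rules out every bound $O(K^a)$ with $a<1$.

The last two results explain the choice of algorithm and of benchmark. For a time-invariant kernel, let $\rho^\star$ be its largest TV distance from the simulator. Call a learner *optimistic* if, for every such kernel, with probability at least $3/4$ each of its policies is robust-optimal for some radius at most $\rho^\star$. Planning at a lower confidence bound on the radius is an example.

**Proposition 2 (Optimism is suboptimal).** *For every $K$ there is an MDP with one TV radius in which every optimistic learner has expected regret at least $cK^{2/3}$ in some environment.*

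**Proposition 3 (Realized returns cannot be matched).** *There is an MDP with continuous actions in which, for every learner and every $K$, some environment has the following property. A $\chi^2$-robust optimal policy for some radius earns at least $cK$ more than the learner in expectation.*

## 7 DISCUSSION AND LIMITATIONS

QUANTILE-RADIUS earns the robust value of the correct radii without being given them. The guarantee is cumulative, so it does not suit tasks in which a single failure is unacceptable. It concerns the robust value and not the realized return of the best-tuned robust policy; Proposition 3 shows that this restriction is necessary in general. One badly modeled transition raises the valid radius, unless the schedule spends changes to isolate that episode.

The budgets $K$ and $J$ are inputs, and the simulation cost of robust planning is not reduced. We make no efficiency claim for the planners in Theorem 3 and do not claim that the exponent in its part (b) is optimal. The constants are not optimized, and we report no experiments.

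---

# Supplementary Material

## A PLANNERS AND ROUNDING

Each $\sigma_j$ is monotone in $V$, commutes with adding constants, and is nonincreasing in the radius. Hence $V^\rho$ is nonincreasing in $\rho$.

**Proof of Proposition 1.** Let $\widehat V_h$ be the returned value. Set $v_H=r_H$ and $v_h=[\widehat V_h-3\varepsilon(H-h)]_+$ for $h<H$. Then $v_h\ge0$ and

$$V_h^\rho-\varepsilon-3\varepsilon(H-h)\le v_h\le V^\rho_h\le\bar r_h .$$

At $h=0$ this gives the stated bound. For the returned pair $(a,j)$,

$$r_h(s,a)+\sigma_j(x,\rho_j;v_{h+1})\ge V_h^\rho(s)-2\varepsilon-3\varepsilon(H-h-1)\ge\widehat V_h(s)-3\varepsilon(H-h).$$

The left side is nonnegative, so it is at least $v_h(s)$. Assigning the whole residual to $j$ satisfies Definition 3 with $\nu=0$. □

**Lemma 4 (Rounding).** *For convex discrepancies and $t>0$, $\ V_0^{(1+t)\rho}\ge V_0^\rho-Ht$.*

*Proof.* Suppose $D_j(P;x)\le(1+t)\rho_j$. By convexity, $P'=(P+tP^o_x)/(1+t)$ satisfies $D_j(P';x)\le\rho_j$. For $0\le V\le1$ we have $P'V\le PV+t$. Thus $\sigma_j(x,(1+t)\rho_j;V)\ge\sigma_j(x,\rho_j;V)-t$, and backward induction finishes the proof. □

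## B REGRET ANALYSIS

### B.1 Basic facts

We have $M_h\in[0,1]$, $M_0=v_0^{\hat\rho}(s_{k,0})$ and $M_H=R_k$. The residual at step $h$ is $\xi=M_{h+1}-M_h$. Since $q_k\ge\beta$, we have $\theta\le1$, and therefore $|y_j|\le4|\xi_j|\le4$.

The boost is nonincreasing in $\rho$, so it cannot decrease $F_j$. Thus $F_j(\hat\rho_j)\ge q_k$ when step 4 begins. By step 5, $F_j(\hat\rho_j)\ge q_k/2$ before every update. The step size therefore satisfies

$$\alpha:=\frac{\eta}{F_j(\hat\rho_j)}\le\frac{2\eta}{q_k}=\frac{\theta}{25L}.\tag{B.1}$$

In particular, every test factor lies in $[21/25,29/25]$.

If the weights of all $\rho\le\hat\rho_j$ are multiplied by $\Pi>0$, their share $F$ becomes

$$\frac{\Pi F}{\Pi F+1-F}\ge\min\{\Pi,1\}\,F.\tag{B.2}$$

Finally, $w_j(\infty)$ is tested only when $\hat\rho_j=\infty$. In that case, applying Definition 3 to point masses gives $\xi_j\ge0$ pointwise, so the test factor is at least one. No rejection occurs for this $j$, because $F_j(\infty)=1$. Hence $w_j(\infty)$ never decreases.

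### B.2 Valid radii keep their weight

**Proof of Lemma 1.** Consider one update and put $z=L\alpha(1+2\theta M_h)\xi_j$. By (B.1),

$$|z|\le3L\alpha|\xi_j|\le\tfrac3{25},\qquad \theta-16\alpha\ge9L\alpha .$$

The inequality $\log(1+t)\ge t-t^2$ holds for $|t|\le1/2$. With $y_j^2\le16\xi_j^2$, it gives

$$L\log(1+\alpha y_j)\ge z+L\alpha(\theta-16\alpha)\xi_j^2\ge z+9L^2\alpha^2\xi_j^2\ge z+z^2 .$$

Applying the same inequality at $t=-z$ yields

$$(1+\alpha y_j)^{-L}\le e^{-z-z^2}\le1-z.$$

The quantities $\alpha$, $\theta$, $M_h$, $P_{k,h}$ and the function $\xi_j$ are fixed before the next state is drawn. So if $P_{k,h}\xi_j\ge0$, the conditional mean of $(1+\alpha y_j)^{-L}$ is at most one.

Fix a triple $(k_0,j,\rho)$. Multiply the test factors applied to $w_j(\rho)$ from the start of episode $k_0$, stopping just before the first such update with $P_{k,h}\xi_j<0$. The $(-L)$-th power of this product is a nonnegative supermartingale that starts at one. By Ville's inequality, the product ever reaches $1/2$ or less with probability at most $2^{-L}$. A union bound over the $dNK$ triples shows that, with probability at least $1-\delta$, all these products stay above $1/2$.

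Work on this event and take an interval as in the statement. Whenever $w_j(\rho)$ is tested in it, we have $D_j(P_{k,h};x_{k,h})\le\rho\le\hat\rho_j$, and so $P_{k,h}\xi_j\ge0$. The products for $(j,\rho)$ that start within the interval are therefore not stopped within it. Starting at its first episode gives the claimed bound on the product.

Now take any episode $k$ of the interval with $\rho\le\hat\rho_j$, and start the product there. The common factor applied to all radii up to $\hat\rho_j$ stays above $1/2$. By (B.2), $F_j(\hat\rho_j)$ stays above $q_k/2$, so these weights are not set to zero. □

### B.3 Potential and selection

**Proof of Lemma 2.** Sharing multiplies each $Z_j$ by $1+N\mu$. It adds at most $dN\mu=1/K$ to $\Phi$.

For the boost, the function $u\mapsto2\beta/\max\{\beta,u\}$ is nonincreasing. Comparing a right-endpoint sum with its integral gives

$$\sum_{\rho\in G}\frac{w_j(\rho)}{Z_j}\,b_{k,j}(\rho)\le\int_0^1\frac{2\beta\,du}{\max\{\beta,u\}}=2\beta\log(e/\beta).$$

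Since $\eta b_{k,j}\le1$ and $e^t\le1+2t$ on $[0,1]$, boosting adds at most $4\eta d\beta\log(e/\beta)$.

A test multiplies $Z_j$ by exactly $1+\eta y_j$. Put $\phi(m)=m+\theta m^2$. Definition 3 gives

$$\sum_jy_j\le(1+2\theta M_h)\xi+\theta\xi^2+\theta\nu=\phi(M_{h+1})-\phi(M_h)+\theta\nu .$$

Suppose updates are made at steps $0,\dots,\tau-1$. Together they add at most

$$\eta\big(M_\tau-M_0+\theta+\theta\nu H\big)=\eta\big(M_\tau-M_0+\beta/q_k\big)=\eta(M_\tau-I_k).$$

Without a rejection, $\tau=H$ and $M_\tau=R_k$, as required.

If a rejection occurs at $j$, then by (B.2) the deleted share is at least $\frac{21}{25}\cdot\frac{q_k}2\ge\beta/4\ge\eta$. The deletion lowers $\Phi$ by at least $\eta$. Since $M_\tau-1\le0\le R_k$, steps 4 and 5 again add at most $\eta(R_k-I_k)$. □

**Proof of Lemma 3.** Let $q^\star=\min_jF_j(\rho_j)$, evaluated in step 2.

If $q^\star\ge\beta$, some available level $q$ lies in $(q^\star/2,q^\star]$. Then $\rho(q)\le\rho$ in every coordinate, so

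$$\underline v^\rho(s_{k,0})\le v_0^{\rho(q)}(s_{k,0})\le I_k+\beta/q\le I_k+2\beta/q^\star=I_k+\max_jb_{k,j}(\rho_j).$$

If $q^\star<\beta$, then $\max_jb_{k,j}(\rho_j)=2$. The level $q=1$ shows that $I_k\ge-1$, and the claim follows from $\underline v^\rho\le1$. □

### B.4 Main theorems

**Proof of Theorem 1.** Work on the event of Lemma 1 and fix any valid schedule with at most $J$ changes. For each $j$, divide the episodes into maximal intervals on which $\rho_{k,j}$ is constant, and follow the weight $w_j(\rho_{k,j})$.

At a change, sharing gives the new radius at least $\mu$ times the weight of the old one. On the interval that follows, the tests cost at most a factor of two, by Lemma 1. An initial interval at $\infty$ costs nothing. Since $\log(2/\mu)\le L$, the final potential satisfies

$$\Phi\ge\sum_j\log w_j(\rho_{K,j})\ge-JL+\eta\sum_{k,j}b_{k,j}(\rho_{k,j}).$$

The initial potential is zero, so Lemma 2 gives

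$$\Phi\le\eta\sum_k(R_k-I_k)+4\eta dK\beta\log(e/\beta)+1 .$$

Combining these two bounds with Lemma 3 yields

$$\sum_k\big(\underline v^{\rho_k}(s_{k,0})-R_k\big)\le\frac{JL+1}{\eta}+4dK\beta\log\frac e\beta\le\frac{100JBL^2}{\beta}+4dK\beta\log\frac e\beta.$$

If $JBL\ge dK$, the theorem holds because the left side is at most $K$. Otherwise $\beta$ is within a factor of two of $\sqrt{JBL/(dK)}$, and $\log(e/\beta)\le2L$. The right side is then at most $208\sqrt{BJdKL^3}$. □

For Remark 1, start the same argument at any episode. Sharing gives every radius a weight of at least $\mu Z_j$, so $J$ is replaced by $J+d\le2J$ in the lower bound on the increase of $\Phi$.

**Proof of Theorem 2.** Put $t=1/(HK)$. Let $G$ contain $0$, $\infty$, and the points $\Gamma^{-1}(1+t)^i$ for $i\ge0$, up to the first one that is at least $\Gamma$. Then $N\le4+4HK\log\Gamma$.

Round the schedule up to $G$, obtaining $\rho_k\le\tilde\rho_k\le(1+t)\rho_k$. This preserves validity and adds no changes. Proposition 1, monotonicity and Lemma 4 give

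$$\underline v^{\tilde\rho_k}\ge V_0^{\tilde\rho_k}-4H\varepsilon\ge V_0^{\rho_k}-1/K-4H\varepsilon.$$

Now apply Theorem 1 with $\nu=0$. □

## C UNKNOWN DIVERGENCE

### C.1 Transferring a likelihood ratio between edges

For a law $Q$ and a function $V:S\to[0,1]$, let $\psi_{Q,V}$ be the quantile function of $V$ under $Q$. Call $\Psi_{Q,V}(u):=\int_0^u\psi_{Q,V}$ its *shape*. Shapes are convex and 1-Lipschitz on $[0,1]$, and vanish at zero.

**Lemma 5 (Transfer).** *Let $P'\ll Q'$, and let $\ell$ be the nonincreasing rearrangement of $dP'/dQ'$. Let $Q$ be any law and $V,V':S\to[0,1]$.*

1. *There is a law $P$ with $PV=\int_0^1\ell\,\psi_{Q,V}$ and $D_f(P\|Q)\le D_f(P'\|Q')$ for every $f$.*
2. *If $\|\Psi_{Q,V}-\Psi_{Q',V'}\|_\infty\le t$, this law satisfies $PV\le P'V'+\int_0^{t\wedge1}\ell$.*

*Proof.* Let $X\sim Q$. On an enlarged probability space there is a uniform variable $U$ with $V(X)=\psi_{Q,V}(U)$ almost surely (Rüschendorf, 2009). Give $P$ the density $\mathbb E[\ell(U)\mid X]$ with respect to $Q$. Then $PV=\mathbb E[\ell(U)\psi_{Q,V}(U)]$. Jensen's inequality gives $D_f(P\|Q)\le\mathbb Ef(\ell(U))=D_f(P'\|Q')$.

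For the second claim, the Hardy–Littlewood rearrangement inequality gives $P'V'\ge\int\ell\,\psi_{Q',V'}$. Let $m(z)$ be the length of $\{\ell>z\}$. The two shapes differ at $u$ by at most $\min\{u,t\}$. Hence

$$\int_0^1\ell\,(\psi_{Q,V}-\psi_{Q',V'})=\int_0^\infty(\Psi_{Q,V}-\Psi_{Q',V'})(m(z))\,dz\le\int_0^\infty\min\{m(z),t\}\,dz=\int_0^{t\wedge1}\ell.\qquad\square$$

### C.2 Proof of Theorem 3

Both parts use the grid $\{0,\frac1{HK},\frac2{HK},\dots,1,\infty\}$ and $J=d$. Both planners are backward recursions

$$v_h^\rho(s)=\max_a\{r_h(s,a)+\mathcal B^\rho(x;v^\rho_{h+1})\}$$

for a backup $\mathcal B^\rho$ with values in $[0,\bar r_{h+1}]$. If the maximum is not attained, we use the value of a $1/(HK)$-maximizer. This adds at most one to the regret.

Let $\sigma_f(x;V)$ be the worst-case expectation over the $D_f$-ball of radius $\rho_f$. In each part we find a constant valid vector $\rho^\star\in G^d$ and an error $\zeta$ such that

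$$\mathcal B^\rho(x;V)\ge\sigma_f(x;V)-\zeta\quad\text{for all }\rho\le\rho^\star,\ \text{all } f,\ \text{all } x,\ \text{and }0\le V\le\bar r_{h+1}.\tag{C.1}$$

Since $\sigma_f$ is monotone and commutes with adding constants, backward induction gives $\underline v^{\rho^\star}\ge V_0^f-H\zeta$. Theorem 1 then yields

$$\mathrm{Reg}_{\rm all}\le HK\zeta+Cd\sqrt{(1+\nu H)KL^3}.\tag{C.2}$$

**Part (a).** The convex 1-Lipschitz functions from $[0,1]$ to $[0,1]$ can be partitioned into at most $\exp(C_0t^{-1/2})$ Borel classes of sup-norm diameter at most $t$ (Bronshtein, 1976). Take $t=(4C_0/\log K)^2$, so that the number of classes is $d\le K^{1/4}$. Let $j(x,V)$ be the class of $\Psi_{P^o_x,V}$. Define

$$D_j(P;x):=\sup\{1-PV:\ 0\le V\le1,\ j(x,V)=j\},\qquad \mathcal B^\rho(x;V):=\min\big\{\bar r_{h+1},[1-\rho_{j(x,V)}]_+\big\},$$

where an empty supremum is zero.

If $j=j(x,V)$ and $D_j(P;x)\le\rho_j$, then $PV\ge\mathcal B^\rho(x;V)$. Assigning the whole residual to $j(x,V)$ therefore gives a certified planner with $\nu=0$.

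Let $\rho_j^\star$ be $\max_{k,h}D_j(P_{k,h};x_{k,h})$, rounded up to the grid. Fix $(x,V)$ in class $j$. For every visited step and every $V'$ with $j(x_{k,h},V')=j$, Lemma 5 gives

$$\sigma_f(x;V)\le P_{k,h}V'+\omega(t).$$

Taking the infimum over these choices gives $\sigma_f(x;V)\le1-\rho_j^\star+\omega(t)+1/(HK)$. If there is no such choice, then $\rho_j^\star=0$ and this inequality is immediate. Since also $\sigma_f(x;V)\le\bar r_{h+1}$, (C.1) holds with $\zeta=\omega(t)+1/(HK)$. Now use (C.2).

**Part (b).** Let $\ell$ be the common rearrangement. Then $\omega(u)=\int_0^{u\wedge1}\ell$ is concave. Put $t=(HK)^{-1/4}$ and $u_j=(1+t)^{1-j}$ for $j\ge1$. Let $d$ be the first index with $u_d\le u_0$, so that $d=O(t^{-1}\log(1/u_0))$. Define

$$D_j(P;x):=\sup\{P(E):P^o_x(E)\le u_j\}.$$

Given $(x,V)$, write $u(z)=P^o_x(V\le z)$. Let $j(z)$ be the largest $j\le d$ with $u_j\ge u(z)$. With integrals over $z\in[0,\bar r_{h+1}]$, set

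$$\mathcal B^\rho(x;V):=\int\big(1-\min\{1,\rho_{j(z)}\}\big)\,dz,\qquad \xi_j(s'):=\int_{\{j(z)=j\}}\big(\min\{1,\rho_j\}-\mathbf 1\{V(s')\le z\}\big)\,dz .$$

Then $\sum_j\xi_j(s')=V(s')-\mathcal B^\rho(x;V)$, which is the residual, and $\sum_j|\xi_j|\le1$. If $D_j(P;x)\le\rho_j$ and $j(z)=j$, then $P(V\le z)\le\min\{1,\rho_j\}$. Hence $P\xi_j\ge0$, and the planner is certified with $\nu=1$.

Let $\rho_j^\star$ be $\omega(u_j)$, rounded up to the grid. These radii are valid. If $j(z)<d$, then $u_{j(z)}\le(1+t)u(z)$, and concavity gives $\omega(u_{j(z)})\le\omega(u(z))+t$. If $j(z)=d$, then $\omega(u_{j(z)})\le\omega(u_0)$.

Put $\zeta=t+\omega(u_0)+1/(HK)$. For $\rho\le\rho^\star$ we obtain

$$\mathcal B^\rho(x;V)+\zeta\ge\int\big(1-\omega(u(z))\big)\,dz=\int_0^1\ell\,\psi_{P^o_x,V}\ge\sigma_f(x;V).$$

The equality follows from Fubini's theorem, and the last inequality from Lemma 5. This is (C.1), and (C.2) completes the proof. □

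## D PROOFS OF THE LOWER BOUNDS

In D.1 and D.3 there are two terminal states: success, with payoff one, and failure, with payoff zero. A *safe* action collects an immediate reward and moves to failure. When a safe action is present, all rewards are halved at the end to meet the normalization. This changes only $c$.

### D.1 Unknown radii

**Proof of Theorem 4.** Suppose first that $d\ge2$. Divide the episodes into $J'=\lceil J/2\rceil$ phases of length at most $n=\lceil K/J'\rceil$. Put $\Delta=\frac18\sqrt{d/n}$. The assumption on $K$ gives $J'\Delta\le1/8$.

*The MDP.* There are $d$ actions, and the edges of action $j$ form cell $j$. A start state for phase $i$ is a set of $i-1$ retired actions. Retired actions always fail. Every other action has nominal success probability $p_i=\frac12+i\Delta$.

*The environment.* Draw distinct actions $j_1,\dots,j_{J'}$ uniformly. In phase $i$ the start state is $\{j_1,\dots,j_{i-1}\}$. There, action $j_i$ succeeds with probability $\frac12+\Delta$, and the other unretired actions succeed with probability $\frac12$. At all remaining edges, execution equals the simulator.

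*The radii.* Write $D(p\|p')$ for the divergence between Bernoulli laws. Give action $j_i$ the radius $\varrho_i=D(\frac12+\Delta\|p_i)$, and give all other actions the radius $\infty$. For TV and $W_1$, $\varrho_i=(i-1)\Delta$. For $\chi^2$, $\varrho_i=(i-1)^2\Delta^2/(p_i(1-p_i))$. In each case $D(\frac12\|p_{i'})\le\varrho_i$ for $i'<i$, so these radii are valid. The robust value in phase $i$ is at least $\frac12+\Delta$.

*The regret.* Given the history at the start of phase $i$, the action $j_i$ is uniform among $m\ge\max\{2,d/2\}$ unretired actions. Compare with the reference phase in which all of them succeed with probability $\frac12$. We have $\mathrm{KL}(\frac12\|\frac12+\Delta)\le4\Delta^2$. By the chain rule, Pinsker's inequality and Jensen's inequality, the expected fraction of the phase spent on $j_i$ is at most

$$\frac1m+\sqrt{\frac12\cdot\frac nm\cdot4\Delta^2}\le\frac34 .$$

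The expected regret is therefore at least $K\Delta/4\ge\sqrt{JdK}/64$. Some fixed choice of $j_1,\dots,j_{J'}$ attains this average.

For $d=1$, put $\Delta=1/(8\sqrt K)$. A safe action pays $\frac12+\frac\Delta2$, and a risky action has nominal success probability $\frac12+\Delta$. In execution this probability is either $\frac12+\Delta$, with radius $0$, or $\frac12$, with radius $\infty$. The laws of the two histories are within total variation $1/4$, and each action loses $\Delta/2$ in one of the two cases. The two expected regrets thus sum to at least $3K\Delta/8$. □

### D.2 Unknown divergence

**Proof of Theorem 5.** Let $m$ be the smallest multiple of eight above $16\log(2K^2)$. By Hoeffding's inequality for sampling without replacement, two uniform $m/2$-subsets of $[m]$ share more than $3m/8$ points with probability at most $e^{-m/16}$. A union bound gives a family $\mathcal T$ of $2K$ such subsets whose pairwise intersections have size at most $3m/8$.

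*The laws.* Let $Q$ be uniform on the $2m$ points $(i,\pm)$, $i\in[m]$. Put $\lambda_i=1+(m+1-2i)/(2m)$. For $T\subseteq[m]$, define

$$\frac{dP_T}{dQ}(i,\pm)=\lambda_i\pm\frac{\mathbf 1\{i\in T\}}{2m}\in[\tfrac12,\tfrac32].$$

Let $A_i=\{(i',\pm):i'<i\}\cup\{(i,+)\}$ and $E_i(P)=Q(dP/dQ-\lambda_i)_+$. For every $P\ll Q$,

$$P(A_i)\le\lambda_iQ(A_i)+E_i(P).\tag{D.1}$$

The $\lambda_i$ decrease in steps of $1/m$. The density of each $P_T$ is therefore at least $\lambda_i$ on $A_i$ and at most $\lambda_i$ elsewhere. Hence (D.1) is an equality for $P_T$, and

$$E_i(P_T)=E_i(P_\emptyset)+\frac{\mathbf 1\{i\in T\}}{4m^2}.\tag{D.2}$$

*The MDP.* The actions are the sets $T\in\mathcal T$. Each leads to its own copy of the $2m$ points, with nominal law $Q$ and terminal payoff

$$g_T=\frac12+\frac1m\sum_{i\in T}\big(P_\emptyset(A_i)-\mathbf 1_{A_i}\big)\in[0,1].$$

*The divergences.* Put $\kappa=1/(32m^2)$ and

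$$f_T(z)=(z-2)_+^2+\frac1m\sum_{i\in T}\big[(z-\lambda_i)_+-(1-\lambda_i)_+\big],\qquad \rho_T=D_{f_T}(P_\emptyset\|Q)+3\kappa.$$

The quadratic term forces $P\ll Q$ on every ball of finite radius, and it vanishes for the laws above. By (D.1),

$$Pg_T\ge\tfrac12-\big(D_{f_T}(P\|Q)-D_{f_T}(P_\emptyset\|Q)\big),$$

with equality at $P_T$ and $P_\emptyset$. So the robust value for $(f_T,\rho_T)$ is at least $\frac12-3\kappa$. By (D.2),

$$D_{f_T}(P_{T'}\|Q)-D_{f_T}(P_\emptyset\|Q)=\frac{|T\cap T'|}{4m^3}.$$

For $T'\in\mathcal T$, this is at most $3\kappa$ if $T'\ne T$ and equals $4\kappa$ if $T'=T$.

*The environments.* In the reference environment, each action $T'$ executes with law $P_{T'}$ and has mean $\frac12-4\kappa$. Environment $T$ changes only the law of action $T$, to $\frac34P_T+\frac14P_\emptyset$, which has mean $\frac12-3\kappa$. By convexity and the last display, all laws of environment $T$ lie in the $(f_T,\rho_T)$-ball.

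There are $2K$ actions and $K$ episodes. So under the reference environment, some action $T$ is ever played with probability at most $1/2$. Environment $T$ agrees with the reference until that action is played. Thus, with probability at least $1/2$, the learner never plays it in environment $T$ either. Its expected regret there is at least $\kappa K/2\ge cK/\log^2K$. □

### D.3 Optimistic learners

**Proof of Proposition 2.** Put $m=\lceil K^{1/3}\rceil$ and $\Delta=1/(8m)$. Divide the episodes into $m$ phases of length at most $m^2$, each with its own start state. In phase $i$, a safe action pays $\frac12$ and a risky action has nominal success probability $\frac12+(i-\frac12)\Delta$.

In the reference environment, the risky action always succeeds with probability $\frac12-\frac\Delta2$. Environment $i$ agrees with the reference before phase $i$. From phase $i$ on, it lowers the nominal success probability by $(i-1)\Delta$. Its radius is $(i-1)\Delta$. At any radius up to this value, the risky action is uniquely optimal in phase $i$. So in environment $i$, an optimistic learner plays it throughout that phase with probability at least $3/4$.

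Through the end of phase $i$, the KL divergence between the two histories is at most $3m^2\Delta^2=3/64$. By Pinsker's inequality, the same event has probability at least $1/2$ under the reference. In the reference environment the robust value is at least $\frac12$, no action has mean above $\frac12$, and each risky play loses $\Delta/2$. Summing over phases gives expected regret at least $K\Delta/4\ge cK^{2/3}$. □

### D.4 Realized returns

**Proof of Proposition 3.** Let $A=[\frac18,\frac14]$. Action $a$ nominally pays $g(a)\pm a$ with equal probabilities, where

$$g(a)=\tfrac12+\tfrac a4-\tfrac{a^2}2\ge\tfrac12+\tfrac3{128}.$$

For $\rho\le1$, its $\chi^2$-robust value is $g(a)-a\sqrt\rho$. Each action $a$ is therefore uniquely optimal at the radius with $\sqrt\rho=\frac14-a$.

In the reference environment, bias every coin so that every action has mean $\frac12$. The laws of the learner's $K$ actions have only countably many atoms. Choose an action $a^\star$ that is not among them, and restore its fair coin. The learner almost surely never plays $a^\star$, so its expected total return remains $K/2$. The robust policy that selects $a^\star$ earns at least $K/2+3K/128$ in expectation. □
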